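# A Dimension-Free Additive Bound on the Cost of Making a Scatter Matrix Estimator Robust to Oblivious Outliers

Claude

*Autonomous unpublished manuscript*

Suppose that a fraction at most $\varepsilon<1/2$ of a multivariate normal sample consists of outliers, which are arbitrary but independent of the clean observations. We turn any estimator of location and scatter into a robust one. With high probability, its Kullback–Leibler loss is at most that of the original estimator on the clean observations outside a hold-out set, plus a remainder. The remainder depends only on $\varepsilon$, the hold-out fraction, and the original estimator's location error and largest underestimation of a variance. The dimension $p$ does not appear in it. As a consequence, an affine equivariant estimator is asymptotically as accurate as the classical one with the outliers deleted, provided that $n=o(p^2)$ and that $p$ is at most a fixed fraction, below one, of the clean sample size. For a known center we also treat the shape of elliptical distributions and the Frobenius loss. The general procedures take exponential time. For linear estimators under Frobenius loss, with a known bound on the largest eigenvalue, polynomial time suffices.

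AMS subject classifications: 62F35, 62H12, 62C20.

Key words and phrases: aggregation; efficiency; minimax risk; robust estimation; scatter matrix.

## 1. INTRODUCTION

Most multivariate methods start from an estimate of scatter, and the estimates that are most accurate on clean data can be ruined by a few outliers. Robust replacements lose accuracy. For the minimum covariance determinant (MCD) estimator of Rousseeuw (1985), this loss was computed by Croux and Haesbroeck (1999), and the corresponding limit theory was given by Cator and Lopuhaä (2012). If a fraction $\alpha$ is trimmed, the Gaussian efficiency tends to $1-\alpha$ as the dimension grows. Croux and Haesbroeck suggested choosing $\alpha$ from the data (see Li and Jin, 2026, for a recent proposal). They also warned that an efficient high breakdown estimator may be badly biased, a trade-off studied further by Maronna and Yohai (2017). These issues lead to one question. How much accuracy must be lost, compared with a statistician who is told which observations are the outliers?

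Later work answers this question up to constant or logarithmic factors. Chen, Gao, and Ren (2018) found minimax rates in operator norm, and their general theory (2016) covers losses comparable to total variation. Rates in Frobenius norm were obtained by Diakonikolas *et al.* (2019), by Novikov (2025) for elliptical laws, and by Ozminkowski, Jiang, and Neykov (2026) for star-shaped parameter sets. Several of these papers allow stronger contamination than we do. An efficiency, however, is a leading constant, and rates do not determine it. For location, sharp constants are known in some situations where the contamination level tends to zero (Dalalyan and Minasyan, 2022; Gupta, Hopkins, and Price, 2024).

We show that, for any fraction below one half of outliers independent of the clean data, the leading constant can be kept equal to one. Starting from an arbitrary *base estimator* at the normal model, we construct an estimator for which, with high probability,

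$$\text{loss on the contaminated sample}\ \le\ \text{loss of the base estimator on the clean training points}\ +\ \text{remainder}.$$

The remainder is bounded independently of the dimension as long as the base estimator has bounded Mahalanobis error in location and underestimates no variance by more than a bounded factor. The first term, in contrast, is of order $p^2/n$ for the sample covariance matrix. So in high dimensions the outliers cost, to first order, only the observations that they replace. We know of no earlier published bound of this kind at a fixed contamination level.

Several ingredients are borrowed. Ben-David *et al.* (2023) run a learner on all subsets and select on fresh data, obtaining robust learnability in total variation. Kwon, Lecué, and Lerasle (2021) select robustly among estimators trained on subsamples. Comparison by medians is the principle of the tournaments of Lugosi and Mendelson (2020). That averaging candidates can give leading constant one is known from Audibert (2007), Dai, Rigollet, and Zhang (2012), and Mendelson (2019), and minimax duality was used for a related purpose by Bousquet, Kane, and Moran (2019). The new point is that the gain from averaging absorbs the bias caused by a constant fraction of outliers, and that this can be arranged in an affine invariant way with no bound on the true scatter matrix.

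Section 2 constructs the estimator and states the main theorem. Section 3 derives its efficiency. Section 4 extends the theorem to elliptical distributions, and Section 5 treats squared error, minimax risk and computation. Section 6 concludes.

## 2. THE ROBUSTIFIED ESTIMATOR

We observe $x_1,\dots,x_n\in\mathbb R^p$. For a fixed but unknown set of $m\ge(1-\varepsilon)n$ indices, where $0\le\varepsilon<1/2$, the observations are *clean*, that is, independent with law $F$. The others are *oblivious outliers*. They may depend on $F$, on each other and on the method of estimation, but they are independent of the clean observations and of the statistician's randomization. Given its labels, a sample from Huber's mixture $(1-\varepsilon')F+\varepsilon'H$ with $\varepsilon'<\varepsilon$ has this form, except on an event of exponentially small probability.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $c$ for absolute constants that may change from line to line. In this section $F=N(\mu,\Sigma)$ with $\Sigma$ positive definite. The loss of an estimate $\theta=(\nu,V)$ is

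$$L(\theta)=\operatorname{tr}(V^{-1}\Sigma)-\log\det(V^{-1}\Sigma)-p+(\nu-\mu)^tV^{-1}(\nu-\mu),\tag{2.1}$$

which equals $2\,\mathrm{KL}(F\,\|\,N(\nu,V))$. It is affine invariant and accounts for both bias and variance.

Choose a *hold-out set* of $n_0<n$ indices uniformly at random, and call the other indices the *training set*. Put

$$\beta=\frac{1-2\varepsilon}{8},\qquad \Lambda=\frac{n}{\beta n_0},$$

and assume throughout that $\beta n_0\ge2$. A base estimator is any measurable rule that assigns a location vector and a positive definite matrix to a finite sample. It may be undefined on some samples. Applying it to every subset of the training set on which it is defined gives the *candidates* $\theta_j=(\mu_j,V_j)$, $1\le j\le M\le2^{n-n_0}$.

Let $f_j$ be the density of $N(\mu_j,V_j)$, and let $\Omega$ be the probability simplex in $\mathbb R^M$, with vertices $e_j$. For $\omega\in\Omega$ define $\theta_\omega=(\mu_\omega,V_\omega)$ by

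$$V_\omega^{-1}=\sum_j\omega_jV_j^{-1},\qquad \mu_\omega=V_\omega\sum_j\omega_jV_j^{-1}\mu_j .$$

The corresponding density is proportional to $\prod_jf_j^{\omega_j}$. Therefore

$$L(\theta_\omega)=\sum_j\omega_jL(\theta_j)-J(\omega),\qquad J(\omega)=-2\log\int\prod_jf_j^{\omega_j}.\tag{2.2}$$

The gain $J$ is known to the statistician, and it is concave by Hölder's inequality. The following proposition shows that it can pay for large errors in estimating the differences $L(\theta_j)-L(\theta_k)$.

**Proposition 1.** *Let $J$ be continuous and concave on $\Omega$, and put $B_{jk}=J((e_j+e_k)/2)$. Given an antisymmetric matrix $T$ and a vector $\pi$, let $\hat\omega\in\Omega$ minimize*

$$\max_k\ \sum_j\omega_j(T_{jk}+B_{jk}+\pi_j-\pi_k)-J(\omega).\tag{2.3}$$

*If real numbers $L_1,\dots,L_M$ satisfy*

$$L_j-L_k\le T_{jk}+B_{jk}+\pi_j+\pi_k\qquad\text{for all }j,k,\tag{2.4}$$

*then $\sum_j\hat\omega_jL_j-J(\hat\omega)\le L_k+2\pi_k$ for every $k$.*

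It remains to choose $T$ and $\pi$. For an ordered pair $(j,k)$, take affine coordinates $z=z(x)$ in which

$$\theta_j=(0,I),\qquad\theta_k=\big(b,\operatorname{diag}(1/\lambda_1,\dots,1/\lambda_p)\big).$$

Then $2\log(f_k/f_j)=\sum_a\psi_a$, where $\psi_a=z_a^2-\lambda_a(z_a-b_a)^2+\log\lambda_a$. We assign to candidate $j$ the directions in which it claims the smaller variance:

$$q_{jk}=\sum_{\lambda_a<1}\psi_a+\frac12\sum_{\lambda_a=1}\psi_a,\qquad d_{jk}^2=\sum_{\lambda_a\le1}\big\{(1-\lambda_a)^2+\lambda_a^2b_a^2\big\}.\tag{2.5}$$

Neither quantity depends on the choice of such coordinates, and

$$L(\theta_j)-L(\theta_k)=E_F\,q_{jk}-E_F\,q_{kj}.\tag{2.6}$$

Evaluate $q_{jk}$ at the hold-out points. Take their *shortest half*, the shortest closed interval containing at least $n_0/2$ of the values (Rousseeuw and Leroy, 1988). Denote its midpoint by $\hat a_{jk}$ and its length by $\ell_{jk}$. With $\tau=e^{c_0\Lambda}$, where $c_0$ is a sufficiently large absolute constant, set

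$$T_{jk}=\hat a_{jk}-\hat a_{kj},\qquad \pi_j=\max_k\big(2\tau^2\ell_{jk}-d_{jk}^2/8\big).\tag{2.7}$$

The *robustified estimator* is $\tilde\theta=\theta_{\hat\omega}$, with $\hat\omega$ from (2.3). Ties are resolved by taking the leftmost interval and the minimizer of smallest Euclidean norm. All proofs are in the Appendix.

**Theorem 1.** *Let $F=N(\mu,\Sigma)$, and let at most a fraction $\varepsilon<1/2$ of the sample be oblivious outliers. For any base estimator put*

$$K_k=\max\{1,\lambda_{\max}(V_k^{-1}\Sigma)\},\qquad D_k=(\mu_k-\mu)^tV_k^{-1}(\mu_k-\mu).$$

*With probability at least $1-2e^{-8\beta^2n_0}$, simultaneously for all candidates $k$,*

$$L(\tilde\theta)\le L(\theta_k)+e^{c\Lambda}\Big(K_k^2+\sqrt{K_kD_k}\Big).\tag{2.8}$$

*In particular, (2.8) holds for the candidate computed from exactly the clean training points, whenever it is defined.*

No relation between $p$ and $n$ is required. The remainder involves only the candidate with which we compare, so the candidates computed from outliers may be arbitrarily bad.

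*Remark 1.* The comparison holds at each $(\mu,\Sigma)$ separately. Whatever the base estimator gains from shrinkage, sparsity or other structure is inherited, up to the remainder.

*Remark 2.* If the base estimator is affine equivariant, then $J$, $d_{jk}$ and the values $q_{jk}(x_i)$ are affine invariant. Hence $\tilde\theta$ is affine equivariant for each split of the sample.

*Remark 3.* Some remainder is necessary. Two normal laws at total variation distance at most $\varepsilon'/(1-\varepsilon')$ can be contaminated into the same Huber mixture (Chen, Gao, and Ren, 2018). In the other direction, take the classical estimators as base and let $n\to\infty$ with $p$ and $n_0/n$ fixed. Then (2.8) bounds the asymptotic bias, measured by $L$, by a number that does not depend on $p$.

## 3. ASYMPTOTIC EFFICIENCY

Let the base estimator on a set $S$ of at least $p+3$ points be

$$\hat\mu_S=\frac1{|S|}\sum_{i\in S}x_i,\qquad \hat V_S=\frac1{|S|-p-2}\sum_{i\in S}(x_i-\hat\mu_S)(x_i-\hat\mu_S)^t,\tag{3.1}$$

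provided that $\hat V_S$ is nonsingular. This divisor minimizes the expected scatter part of (2.1) on clean data. Put $\delta_n=\{\log(p^2/n)\}^{-1/3}$, and use the tuning values $\varepsilon=1/2-\delta_n$ and $n_0=\lceil\delta_nn\rceil$. The resulting estimator needs no information about the number of outliers. Define

$$\varphi(y)=-1-\frac{\log(1-y)}{y}=\frac y2+\frac{y^2}3+\cdots .$$

**Corollary 1.** *Let $F$ be normal and the outliers oblivious. Suppose that $n\to\infty$ with*

$$n/p^2\to0,\qquad \liminf m/n>1/2,\qquad \limsup p/m<1 .$$

*The estimator (3.1), computed from the $m$ clean observations, has loss $(1+o_P(1))\,p\,\varphi(p/m)$. The affine equivariant estimator $\tilde\theta$, computed from the contaminated sample, satisfies*

$$L(\tilde\theta)\le(1+o_P(1))\,p\,\varphi(p/m),$$

*uniformly in $\mu$, $\Sigma$ and the outliers.*

When also $p/n\to0$, the bound is $(1+o_P(1))p^2/(2m)$. The Cramér–Rao value for an entirely clean sample is $p^2/(2n)$ to first order. In terms of $L$, the efficiency is therefore at least $m/n$. It is full when there are no outliers, and at least $0.75$ when a quarter of the sample is contaminated.

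Thus the expression $1-\alpha$ of Croux and Haesbroeck (1999, formula (3.3)) reappears with a different meaning. In their result $\alpha$ is a preset trimming fraction, the data are clean, and $n\to\infty$ before $p\to\infty$. Here $\alpha$ is the actual fraction of outliers, and the bound holds in their presence. The benchmark of $m$ clean observations cannot be improved, because outliers that all equal zero carry no information.

*Remark.* Corollary 1 allows $p=n/2$ with 40% outliers, although the breakdown point of an affine equivariant scatter estimator is then at most about 25% (Davies, 1987). That bound concerns outliers placed after inspecting the clean data, so our independence assumption is a real restriction. Canonne *et al.* (2023) showed that the same distinction matters in testing.

## 4. ELLIPTICAL DISTRIBUTIONS

Now let $F$ be elliptically symmetric about the origin, with positive definite scatter matrix $\Sigma$ and no atom at the origin. The radial law is unknown and need not have moments. Only the shape of $\Sigma$ is identified, so we use

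$$L^*(V)=p\log\frac{\operatorname{tr}(V^{-1}\Sigma)}p-\log\det(V^{-1}\Sigma).$$

This is the minimum of (2.1) over multiples of $V$, with $\nu=\mu=0$.

Choose two disjoint random hold-out sets $H_1,H_2$ of size $n_0<n/2$, and form candidates $V_j$ from the remaining points. The estimator $\tilde V$ is computed in three steps. Test quantities that are undefined at $x=0$ are given the value one.

1. Put
$$\gamma_j(x,y)=\frac{|x^tV_j^{-1}y|}{(x^tV_j^{-1}x)^{1/2}(y^tV_j^{-1}y)^{1/2}},$$
and choose a reference candidate $o$ that minimizes $\operatorname{med}_{i\in H_1}\operatorname{med}_{l\in H_1}\gamma_j(x_i,x_l)$ over $j$.
2. Multiply each $V_j$ by $\operatorname{med}_{i\in H_1}(x_i^tV_j^{-1}x_i/x_i^tV_o^{-1}x_i)$.
3. Apply the construction of Section 2 to the rescaled candidates $(0,V_j)$, using the hold-out points $\sqrt p\,x_i/(x_i^tV_o^{-1}x_i)^{1/2}$, $i\in H_2$.

**Theorem 2.** *Let $F$ be elliptical as above, and let at most a fraction $\varepsilon<1/2$ of the sample be oblivious outliers. For any base estimator, let $K_k^*$ be the ratio of the largest to the average eigenvalue of $V_k^{-1}\Sigma$. With probability at least $1-5e^{-8\beta^2n_0}$, simultaneously for all $k$,*

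$$L^*(\tilde V)\le L^*(V_k)+e^{c\Lambda}(K_k^*)^2 .$$

The constant is the same for all radial laws, including the Student and Cauchy laws. The base estimator may, for example, be a maximum likelihood estimator or the estimator of Tyler (1987). If its shape is equivariant under nonsingular linear maps, so is the shape of $\tilde V$.

## 5. SQUARED ERROR, MINIMAX RISK AND COMPUTATION

The loss $\|V-\Sigma\|_F^2$ adds up the squared errors of the elements of $V$. For this loss the remainder does not depend on the base estimator, which may now take any symmetric matrices as values. We consider two models with known center:

- **(N)** $F=N(0,\Sigma)$. Put $\bar x=x$.
- **(E)** $F$ is elliptical as in Section 4, with $\operatorname{tr}\Sigma=p$. Put $\bar x=\sqrt p\,x/|x|$, and $\bar 0=0$.

Use one hold-out set. Let $V_\omega=\sum_j\omega_jV_j$, and apply (2.3) with $\pi=0$ and

$$J(\omega)=\sum_j\omega_j\|V_j\|_F^2-\|V_\omega\|_F^2,\qquad T_{jk}=\|V_j\|_F^2-\|V_k\|_F^2-2\operatorname{med}_i\,\bar x_i^t(V_j-V_k)\bar x_i .$$

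The median runs over the hold-out set. The estimator $\tilde V=V_{\hat\omega}$ requires no knowledge of $\varepsilon$ or $\|\Sigma\|$.

Call a base estimator *linear* if it has the form $a_SI+b_S\sum_{i\in S}\Psi(x_i)$. Here $\Psi$ is a known symmetric matrix function, computable in polynomial time, and the scalars $a_S,b_S$ may depend on the data. Examples are the sample covariance matrix about the origin, the spatial sign covariance matrix, linear shrinkage (Ledoit and Wolf, 2004), and tapering with fixed weights (Cai, Zhang, and Zhou, 2010).

**Theorem 3.** *Assume (N) or (E), with at most a fraction $\varepsilon<1/2$ of oblivious outliers.*

*(a) For any base estimator, with probability at least $1-2e^{-8\beta^2n_0}$,*

$$\|\tilde V-\Sigma\|_F^2\le\min_k\|V_k-\Sigma\|_F^2+c\Lambda^2\|\Sigma\|^2 .$$

*(b) Suppose that the base estimator is linear, and that $\varepsilon$ and a bound $K\ge\|\Sigma\|$ are known. There is an estimator $\check V$, computable in polynomial time, such that with probability at least $1-2e^{-\beta^2n_0/32}$,*

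$$\|\check V-\Sigma\|_F^2\le\min_k\|V_k-\Sigma\|_F^2+CK^2,$$

*where $C$ depends only on $\varepsilon$ and $n/n_0$.*

Part (a) reduces robust minimax problems to classical ones. Let $\Theta$ be any set of covariance matrices with $\|\Sigma\|\le K$. In model (N), let $R(m)$ be the minimax value over $\Theta$ of $E\|V-\Sigma\|_F^2$ for $m$ clean observations. Let $R(n,m)$ be the minimax value when $n-m$ oblivious outliers are added at unknown positions. Randomized estimators are allowed.

**Corollary 2.** *If $m\ge(1-\varepsilon)n$ with $\varepsilon<1/2$, and $2/\beta\le n_0<m$, then*

$$R(m)\le R(n,m)\le R(m-n_0)+c\Lambda^2K^2+2K^2p\,e^{-8\beta^2n_0}.$$

*Consider a sequence of such problems with $\varepsilon$ and $K$ fixed, $\log p=o(n)$ and $R(m)\to\infty$. If $R(m')/R(m)\to1$ whenever $m'/m\to1$, then $R(n,m)/R(m)\to1$.*

No convexity or entropy condition is imposed on $\Theta$, and $p$ may be much larger than $n$.

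## 6. CONCLUSION

We have compared a statistician facing fewer than 50% oblivious outliers with one who can delete them. Under the conditions of Theorems 1–3, the first loses a hold-out set and an additive remainder in which the dimension does not appear. In the settings of Corollaries 1 and 2 both costs are negligible, so that efficiency and resistance to such outliers do not conflict to first order.

The results have definite limits. They are informative about efficiency only when the loss on clean data is large, and they do not give full efficiency in fixed dimension. The constant $e^{c\Lambda}$ is too large to guide the analysis of small samples. Apart from Theorem 3(b), the procedures examine all subsets of the training data. The best remainder, the elliptical case with unknown center, and fast algorithms for nonlinear base estimators remain open.

## 7. APPENDIX

*Proof of Proposition 1.* For $\omega,\rho\in\Omega$ put

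$$\Phi(\omega,\rho)=\sum_{j,k}\omega_j\rho_k(T_{jk}+B_{jk}+\pi_j-\pi_k)-J(\omega).$$

This function is continuous, convex in $\omega$ and affine in $\rho$. Since $\rho=\sum_{j,k}\rho_j\rho_k(e_j+e_k)/2$, concavity gives $J(\rho)\ge\rho^tB\rho$. The terms in $T$ and $\pi$ cancel when $\omega=\rho$, so $\Phi(\rho,\rho)\le0$. By the minimax theorem,

$$\max_k\Phi(\hat\omega,e_k)=\min_\omega\max_\rho\Phi(\omega,\rho)=\max_\rho\min_\omega\Phi(\omega,\rho)\le0 .$$

Averaging (2.4) over $j$ now gives

$$\sum_j\hat\omega_j(L_j-L_k)-J(\hat\omega)\le\Phi(\hat\omega,e_k)+2\pi_k\le2\pi_k .\qquad ∎$$

Three preliminary facts are used in the remaining proofs.

First, $1-\varepsilon=1/2+4\beta$. By Hoeffding's (1963) inequality for sampling without replacement, a hold-out set contains at least $(1/2+2\beta)n_0$ clean points, except with probability $e^{-8\beta^2n_0}$. We condition on a split for which this holds, on the training data, and on all outliers. The candidates are then fixed, and the clean hold-out points are still independent with law $F$.

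Second, put $u=e^{-3\Lambda}$ and $r=\lceil\beta n_0\rceil$. A union bound over subsets gives the following counting principle.

**(C)** If a clean point has a given property with probability at most $u$, then $r$ or more clean hold-out points have it with probability at most $2^{n_0}u^r\le2^{n_0}e^{-3n}$. Otherwise, more than $(1/2+\beta)n_0$ hold-out points are clean and do not have it.

Since $2\cdot4^{n-n_0}2^{n_0}e^{-3n}\le e^{-n}$, we may use this bound $2\cdot4^{n-n_0}$ times at a total cost of $e^{-n}$.

Third, Carbery and Wright (2001) proved that a nonzero polynomial $q$ of degree at most two in a Gaussian vector satisfies

$$P\big(|q|\le y\,(Eq^2)^{1/2}\big)\le c\sqrt y,\qquad y>0,\tag{7.1}$$

in every dimension. As $\Lambda\ge8$, we can fix $c_0$ so large that each bound of the form $c\tau^{-1/4}$ below is at most $u^2$.

**Lemma 1.** *Consider at most $4^{n-n_0}$ fixed functions $q$. Suppose that for each there are numbers $a$ and $s\ge0$ such that, for $X\sim F$,*

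$$P(|q(X)-a|>\tau s)\le u,\qquad \sup_yP(|q(X)-y|<s/\tau)\le u.\tag{7.2}$$

*With probability at least $1-e^{-n}$, for all these functions, the midpoint $\hat a$ and the length $\ell$ of the shortest half of the hold-out values satisfy*

$$\ell\le2\tau s,\qquad|\hat a-a|\le2\tau^2\ell .$$

*Proof.* By (C), we may assume that fewer than $r$ clean values fall outside $[a-\tau s,a+\tau s]$.

We may also assume that no $r+1$ clean values lie in an interval of length less than $s/\tau$. Indeed, for a given set of $r+1$ points, conditioning on the first bounds this probability by $u^r$, and there are at most $2^{n_0}$ such sets. Over all $q$, the two assumptions fail with probability at most $e^{-n}$.

The interval $[a-\tau s,a+\tau s]$ contains more than half of the values, so $\ell\le2\tau s$. The shortest half contains at least $2\beta n_0\ge r+1$ clean values. Hence $\ell\ge s/\tau$, and one of these values lies within $\tau s$ of $a$. Thus $|\hat a-a|\le\ell/2+\tau s\le2\tau^2\ell$. ∎

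*Proof of Theorem 1.* We first bound the gain from averaging. In the coordinates of (2.5), Gaussian integration gives

$$B_{jk}=-2\log\int\sqrt{f_jf_k}=\sum_a\left\{\log\frac{1+\lambda_a}{2\sqrt{\lambda_a}}+\frac{\lambda_ab_a^2}{2(1+\lambda_a)}\right\}.$$

For $0<\lambda\le1$,

$$\log\frac{1+\lambda}{2\sqrt\lambda}=-\frac12\log\left\{1-\Big(\frac{1-\lambda}{1+\lambda}\Big)^2\right\}\ge\frac{(1-\lambda)^2}8,\qquad\frac{\lambda}{2(1+\lambda)}\ge\frac{\lambda^2}4 .$$

Each summand of $B_{jk}$ is unchanged when $j$ and $k$ exchange roles, which handles the directions with $\lambda_a>1$. A direction with $\lambda_a=1$ contributes $b_a^2/4$ to $B_{jk}$, and $b_a^2$ to each of $d_{jk}^2$ and $d_{kj}^2$. Therefore

$$B_{jk}\ge(d_{jk}^2+d_{kj}^2)/8.\tag{7.3}$$

Next we bound the standard deviation $s_{jk}$ of $q_{jk}$ under $F$. By (2.5),

$$q_{jk}=z^t\Delta z+2v^tz+\text{const},\qquad\|\Delta\|\le1,\qquad\|\Delta\|_F^2+|v|^2\le d_{jk}^2,$$

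with $\Delta$ diagonal. Under $F$ we have $z\sim N(\zeta,A)$, where $|\zeta|^2=D_j$ and $\|A\|\le K_j$. Hence

$$s_{jk}^2=2\operatorname{tr}(\Delta A\Delta A)+4(\Delta\zeta+v)^tA(\Delta\zeta+v),$$

and so

$$s_{jk}\le\sqrt2K_j\|\Delta\|_F+2\sqrt{K_j}\,\big(|v|+\sqrt{D_j}\big)\le3K_jd_{jk}+2\sqrt{K_jD_j}.\tag{7.4}$$

Condition (7.2) holds for $q_{jk}$ with $a=E_Fq_{jk}$ and $s=s_{jk}$. Its first part follows from Chebyshev's inequality. Its second follows from (7.1), because $E(q_{jk}-y)^2\ge s_{jk}^2$. On the event of Lemma 1, the definition (2.7) gives

$$|E_Fq_{jk}-\hat a_{jk}|\le2\tau^2\ell_{jk}\le d_{jk}^2/8+\pi_j .$$

Together with (2.6) and (7.3), this proves (2.4) for $L_j=L(\theta_j)$. On the same event $\ell_{jk}\le2\tau s_{jk}$, so (7.4) yields

$$\pi_j\le\sup_{d\ge0}\big(12\tau^3K_jd-d^2/8\big)+8\tau^3\sqrt{K_jD_j}=288\,\tau^6K_j^2+8\tau^3\sqrt{K_jD_j}.$$

Proposition 1 and (2.2) give (2.8). The total failure probability is at most $e^{-8\beta^2n_0}+e^{-n}$. ∎

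*Proof of Corollary 1.* By equivariance take $\mu=0$ and $\Sigma=I$. Consider (3.1) on $N+1$ clean points, where $N/m\to1$. Then $\hat V=W/(N-p-1)$, with $W$ Wishart on $N$ degrees of freedom. The inverse Wishart moments give

$$E\operatorname{tr}\hat V^{-1}=p,\qquad\operatorname{Var}(\operatorname{tr}\hat V^{-1})=\frac{2p(N-1)}{(N-p)(N-p-3)}=O(1).$$

Moreover, $\det W$ is a product of independent $\chi^2_{N-p+i}$ variables, $1\le i\le p$. Since $\log\chi^2_l$ has mean $\log l+O(1/l)$ and variance $O(1/l)$,

$$\log\det\hat V=\int_0^p\log\Big(1+\frac{y}{N-p}\Big)dy+O_P(1)=p\,\varphi(p/N)+O_P(1).$$

The smallest singular value of an $N\times p$ standard Gaussian matrix is at least $\sqrt N-\sqrt p-O_P(1)$. Hence this estimate has $K=O_P(1)$ and $D\le K|\hat\mu|^2=O_P(1)$, and its loss is $p\,\varphi(p/N)+O_P(1)$. We also have $\varphi(p/N)/\varphi(p/m)\to1$ and $p\,\varphi(p/m)\ge p^2/(2n)\to\infty$. The loss is therefore $(1+o_P(1))\,p\,\varphi(p/m)$.

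This calculation applies to all the clean points and, as $n_0=o(n)$, to the clean training points. For large $n$ we have $m\ge(1/2+\delta_n)n$, so Theorem 1 applies. Here $\beta=\delta_n/4$ and $\Lambda\le4\{\log(p^2/n)\}^{2/3}$, which gives $e^{c\Lambda}=o(p^2/n)$. Finally, $p<n$ implies $\beta^2n_0\ge n/(16\log n)\to\infty$. ∎

*Proof of Theorem 2.* Every quantity computed from a hold-out point is unchanged when that point is multiplied by a positive number. We may therefore represent the clean hold-out points as $\Sigma^{1/2}Z$ with $Z\sim N(0,I)$. Put

$$A_j=\Sigma^{1/2}V_j^{-1}\Sigma^{1/2},\qquad \bar A_j=A_j/\operatorname{tr}A_j,\qquad\kappa_j=\|\bar A_j\|_F .$$

Then $\kappa_j\le1$ and $\kappa_j^2\le K_j^*/p$. The form $Z^t\bar A_jZ$ has second moment between 1 and 3. By (7.1) and Markov's inequality,

$$P\big(Z^t\bar A_jZ\notin[\tau^{-1/2},\tau^{1/2}]\big)\le c\tau^{-1/4}.\tag{7.5}$$

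*Step 1.* For an independent copy $Z'$, the variable $Z^t\bar A_jZ'/\kappa_j$ has second moment one, so its absolute value also satisfies (7.5). Hence, for independent clean $X$ and $Y$, the value $\gamma_j(X,Y)$ lies outside $I_j=[\kappa_j/\tau,\tau\kappa_j]$ with probability at most $u^2$.

Call $x$ exceptional for $j$ if $P(\gamma_j(x,Y)\notin I_j)>u$. By Markov's inequality, a clean point is exceptional with probability at most $u$. Apply (C) to this property. Then, conditionally on each nonexceptional clean $x_i$, apply it to the property $\gamma_j(x_i,\cdot)\notin I_j$ of the other points. Over all $j$, the failure probability is at most

$$2^{n-2n_0}(n_0+1)2^{n_0}e^{-3n}\le e^{-n}.$$

Outside this event, each nonexceptional clean $x_i$ has more than $(1/2+\beta)n_0-1>n_0/2$ values in $I_j$, so its inner median lies in $I_j$. Such points form a majority of $H_1$, so the outer median lies in $I_j$ too. The choice of $o$ then gives

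$$\kappa_o\le\tau^2\kappa_j\qquad\text{for all }j.\tag{7.6}$$

*Step 2.* For any pair $(j,l)$, let $w=Z^t\bar A_jZ/Z^t\bar A_lZ$. The difference between its numerator and denominator has mean zero and standard deviation at most $\sqrt2(\kappa_j+\kappa_l)$. By (7.5) and Chebyshev's inequality, except with probability $u$,

$$1/\tau\le w\le\tau,\qquad|w-1|\le\tau(\kappa_j+\kappa_l).$$

By (C), the corresponding medians over $H_1$ satisfy these bounds for all pairs, except with probability $e^{-n}$. Let $w_j$ be the median for the pair $(j,o)$.

The scale of $\Sigma$ does not affect the theorem, so fix it by $\operatorname{tr}A_o=p$. From now on $V_j$ and $A_j$ refer to the rescaled candidates, and $L(V)$ is the loss (2.1) of $(0,V)$ relative to $N(0,\Sigma)$. We have $\operatorname{tr}A_j=p/w_j$, and hence

$$\|A_j\|\le\tau K_j^*,\qquad\|A_j\|_F\le\tau p\kappa_j .\tag{7.7}$$

Using (7.6), we also obtain

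$$L(V_j)-L^*(V_j)=p\Big(\frac1{w_j}-1+\log w_j\Big)\le p\,\frac{(w_j-1)^2}{w_j}\le4\tau^7K_j^*.\tag{7.8}$$

*Step 3.* Condition also on the observations in $H_1$. All locations are zero, so $q_{jk}(\Sigma^{1/2}Z)=Z^t\Gamma Z+g$ for a symmetric matrix $\Gamma$ and a constant $g$. By (2.5),

$$\|\Gamma\|_F\le\|A_j\|\,d_{jk},\qquad|\operatorname{tr}\Gamma|\le\|A_j\|_F\,d_{jk}.$$

At a normalized clean hold-out point, $q_{jk}$ takes the value $\bar q=p\,Z^t\Gamma Z/Z^tA_oZ+g$. We check (7.2) for $\bar q$, with

$$a=\operatorname{tr}\Gamma+g,\qquad s=\|\Gamma-(\operatorname{tr}\Gamma/p)A_o\|_F .$$

For real $y$ put $Q_y=Z^t(\Gamma-(y/p)A_o)Z$, so that $\bar q-g-y=Q_y/Z^t\bar A_oZ$. At $y=\operatorname{tr}\Gamma$ the numerator has mean zero and variance $2s^2$. Chebyshev's inequality and (7.5) give the first part of (7.2). For every $y$,

$$s\le\|\Gamma-(y/p)A_o\|_F+\kappa_o|\operatorname{tr}\Gamma-y|\le2(EQ_y^2)^{1/2}.$$

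Thus (7.1) and (7.5) give the second part. Furthermore, (7.6) and (7.7) imply

$$s\le\big(\|A_j\|+\kappa_o\|A_j\|_F\big)d_{jk}\le2\tau^3K_j^*d_{jk}.$$

The number $a$ is the mean of $q_{jk}$ under $N(0,\Sigma)$. As in the proof of Theorem 1, Lemma 1 therefore gives (2.4) for $L_j=L(V_j)$. It also gives

$$\pi_j\le\sup_{d\ge0}\big(8\tau^6K_j^*d-d^2/8\big)=128\,\tau^{12}(K_j^*)^2 .$$

By Proposition 1, $L^*(\tilde V)\le L(\tilde V)\le L(V_k)+2\pi_k$. The result follows from (7.8) and $K_k^*\ge1$. The total failure probability is at most $2e^{-8\beta^2n_0}+3e^{-n}$. ∎

*Proof of Theorem 3.* We first show that in both models, for symmetric $\Delta$ and $y\ge1$,

$$P\big(|\bar X^t\Delta\bar X-\operatorname{tr}\Sigma\Delta|>cy\|\Sigma\|\,\|\Delta\|_F\big)\le5e^{-y}.\tag{7.9}$$

For positive semidefinite $\Gamma$, Lemma 1 of Laurent and Massart (2000) states that each of the bounds

$$-2\|\Gamma\|_F\sqrt y\le Z^t\Gamma Z-\operatorname{tr}\Gamma\le2\|\Gamma\|_F\sqrt y+2\|\Gamma\|y$$

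fails with probability at most $e^{-y}$. Splitting a symmetric $\Gamma$ into its positive and negative parts gives $|Z^t\Gamma Z-\operatorname{tr}\Gamma|\le8y\|\Gamma\|_F$, except with probability $4e^{-y}$. This proves (7.9) in model (N).

In model (E) the difference in (7.9) equals $p\,Z^t\Gamma Z/Z^t\Sigma Z$, where

$$\Gamma=\Sigma^{1/2}\Delta\Sigma^{1/2}-\frac{\operatorname{tr}\Sigma\Delta}{p}\,\Sigma .$$

Here $\operatorname{tr}\Gamma=0$, and $\|\Gamma\|_F\le2\|\Sigma\|\|\Delta\|_F$ because $\|\Sigma\|_F^2\le p\|\Sigma\|$. If $p\ge16y\|\Sigma\|$, then $Z^t\Sigma Z\ge p/2$ except with probability $e^{-y}$, and (7.9) follows. Otherwise the difference is always at most $2p\|\Delta\|\le32y\|\Sigma\|\|\Delta\|_F$ in absolute value.

(a) Put $L_j=\|V_j-\Sigma\|_F^2$. The function $J$ is concave, and

$$\|V_\omega-\Sigma\|_F^2=\sum_j\omega_jL_j-J(\omega),\qquad B_{jk}=\tfrac14\|V_j-V_k\|_F^2 .$$

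Take $y=4\Lambda$ in (7.9), so that $5e^{-y}\le u$. By (C), except with probability $e^{-n}$, all pairs satisfy

$$|L_j-L_k-T_{jk}|\le c\Lambda\|\Sigma\|\,\|V_j-V_k\|_F\le B_{jk}+c^2\Lambda^2\|\Sigma\|^2 .$$

So (2.4) holds with the constant vector $\pi_j=c^2\Lambda^2\|\Sigma\|^2/2$. A constant vector cancels in (2.3), and Proposition 1 proves (a).

(b) We use two published results.

- Charikar, Steinhardt, and Valiant (2017, Proposition B.1). Take $N$ independent vectors in $\mathbb R^d$ from a law with mean $\xi$ and covariance at most $\sigma^2I$, and let $0<\beta\le1/2$. With probability at least $1-e^{-\beta^2N/16}$, some subset of at least $(1-\beta)N$ of them has second moment matrix about $\xi$ of norm at most $4\sigma^2\beta^{-1}\{1+d/((1-\beta)N)\}$.
- Zhu, Jiao, and Steinhardt (2022). Suppose that a fraction at least $1/2+\beta$ of a finite set of vectors has empirical covariance at most $\sigma_1^2I$, with $\beta$ and $\sigma_1$ known. Then a filter algorithm finds, in polynomial time, a point within $C(\beta)\sigma_1$ of their average.

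Let $\mathcal H$ be the span of $I$ and of the matrices $\Psi(x_i)$ for $i$ in the training set, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. This space contains every candidate and has dimension at most $n$.

Form the vectors $\Pi(\bar x_i\bar x_i^t)$ for the hold-out points. Integrating (7.9) shows that the clean ones have covariance at most $cK^2I$ and mean within $cK$ of $\Pi\Sigma$. There are at least $(1/2+2\beta)n_0$ of them, and $(1-\beta)(1/2+2\beta)\ge1/2+\beta$. The two results therefore give $\check V\in\mathcal H$ with $\|\check V-\Pi\Sigma\|_F^2\le CK^2$, with the stated probability. By orthogonality, for every $k$,

$$\|\check V-\Sigma\|_F^2=\|\Pi\Sigma-\Sigma\|_F^2+\|\check V-\Pi\Sigma\|_F^2\le\|V_k-\Sigma\|_F^2+CK^2 .\qquad ∎$$

*Proof of Corollary 2.* Appending $n-m$ zeros to a clean sample turns any estimator for the contaminated problem into one for the clean problem. This gives the lower bound.

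For the upper bound, take as base an estimator on samples of size $m-n_0$ whose maximum risk is arbitrarily close to $R(m-n_0)$. By convexity it may be taken nonrandomized, with values in $\{0\preceq V\preceq KI\}$. Then $\tilde V$ lies in the same set, so its loss never exceeds $K^2p$. Apply Theorem 3(a), comparing with the candidate computed from the first $m-n_0$ clean training points, and take expectations.

For the last assertion choose $n_0=o(n)$ such that $n_0\to\infty$, $\log p=o(n_0)$ and $(n/n_0)^2=o(R(m))$. ∎
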